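# DEEP RETURNS ARE LABELS: LEAKAGE IN EDITABLE WALK ENCODINGS AND ITS SHARP DEPTH THRESHOLD ON RANDOM GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Link predictors guard against label leakage by scoring every pair with its own edge in a fixed state, always present or always absent. We show that this does not suffice for random-walk encodings, and we locate where it fails. Take any connected, non-bipartite, non-complete training graph with $m$ edges, and force the query edge present. As the depth grows, the standardized return of the query edge tends to $+1$ on every training edge and to $-1$ on every other pair, held-out edges included. Conversely, on every graph under an independent random split, a finite class of models of walk encodings cannot leak unless it resolves relative differences of about $1/m$, up to factors that depend on the depth, the input width, and the size of the class. On Erdős–Rényi graphs of degree $n^\alpha$, $0<\alpha<1$, the two bounds meet. In either state, the empirical distributions of the standardized edge returns on training and held-out edges merge if the depth window ends below $2+3/\alpha$. They separate completely once it contains an even depth above $2+3/\alpha$.

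## 1 INTRODUCTION

A link predictor is trained on pairs that are edges of its input graph and tested on pairs that are not. Any feature that reveals this difference is a copy of the training label. The accepted remedy puts the query edge in the same state for every query (Zhang & Chen, 2018; Pan et al., 2022; Dong et al., 2022). Tien & Stevens (2026) made the remedy affordable for walks on the whole graph through a rank-two edit. They proved that a pair then has the same input whether it is trained on or held out, and concluded that the shift between the two is closed.

That proposition compares one pair under two training graphs. Learning compares many pairs under one training graph. This paper asks when the second comparison also comes out even.

**A second leak.** With the query edge forced present, each training edge is read on a graph with $m$ edges, and each other pair on a graph with $m+1$. The return of the query edge converges with depth to the reciprocal of twice this number. The relative difference is only about $1/m$, but the encodings are standardized before the model reads them. Once the walk has mixed, that difference is all the variance left.

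**Where it begins.** Standardization could be dangerous much earlier, since a deep encoding depends on every edge of the graph and the training examples are far from independent. We prove a bound on every graph that excludes this, and then find the transition on random graphs.

We prove four things.

- **The leak.** When the query graphs are connected and non-bipartite, a deep standardized return is the training label (Theorem 1). Under an independent split, no protocol that is blind to the query edge, edits boundedly many edges, and keeps the graphs connected and non-bipartite removes the leak at all depths (Proposition 2).
- **A converse on every graph.** At fixed depth and input width, under an independent split of $M$ edges, a class of $2^b$ models that amplify relative differences by at most $\Gamma$ leaks $O(\sqrt{\Gamma(b+1)/M})$. No bound on the degrees is needed (Theorem 4).
- **The threshold**, our main result. On Erdős–Rényi graphs of degree $n^\alpha$, standardized edge returns begin to leak at depth $2+3/\alpha$, to within one step (Theorem 6).
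- **Two repairs**, a floor on the standardization scale and random hiding of edges, each with a guarantee (Section 4.3).

## 2 BACKGROUND

The full graph $G^*$ is simple, with $n$ vertices, none isolated, and $M$ edges. The *training graph* $G$ keeps each edge independently with a fixed probability $p\in(0,1)$ and has $m$ edges. The other edges of $G^*$ are *held out*. Constants may depend on $p$.

A query is a pair $e=\{u,v\}$. Its *query graph* is $G+e$ in *state $+$* and $G-e$ in *state $-$*, and one state is used for all queries. On the query graph let $P=D^{-1}A$, with zero rows at isolated vertices. The depth-$k$ *return* of the query edge is

$$r_k(e)=(P^k)_{uv}/d_v ,$$

taken as zero if $d_v=0$. Following Tien & Stevens (2026), it is preprocessed as

$$y_k=\log(1+nr_k),\qquad z_k=(y_k-\mu_k)/\omega_k .$$

Here $\mu_k$ and $\omega_k$ are the mean and standard deviation of $y_k$ under the *training distribution*, an equal mixture of a uniform edge and a uniform non-edge of $G$. If $\omega_k=0$, set $z_k=0$.

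For a score $f$ with values in $[0,1]$, define

$$\operatorname{leak}(f)=\operatorname*{mean}_{e\text{ training}}f(e)-\operatorname*{mean}_{e\text{ held out}}f(e),$$

with empty means equal to zero. Taking $f$ to be a bounded loss gives the generalization gap on positives. The *shift* at depth $K$ is

$$\operatorname{shift}_K=\sup_\varphi\ \operatorname{leak}\big(\varphi(z_2,\dots,z_K)\big),$$

over all $\varphi$ with values in $[0,1]$ that are 1-Lipschitz in the maximum norm. It is a bounded-Lipschitz distance between two empirical distributions, and its largest possible value is 1.

## 3 THE SECOND LEAK: A DEEP RETURN COUNTS THE EDGES

### 3.1 Standardization turns the count into the label

**Theorem 1** (A deep return is the label)**.** *Let $G$ be non-complete with $m\ge3$. Suppose that every query graph is connected, and that all eigenvalues of its walk but the top one have modulus at most $\lambda\in(0,1)$. If $0<\eta\le1$ and*

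$$K\ \ge\ \frac{\log(64m^2/\eta)}{\log(1/\lambda)},$$

*then $|z_K-1|\le\eta$ on every training edge and $|z_K+1|\le\eta$ on every non-edge of $G$. In state $+$ the hypothesis holds for every connected non-bipartite $G$, with $1-\lambda$ equal to half its absolute spectral gap.*

The proof is in Appendix A. With $\eta=1/2$, the score $z_K+1/2$ clipped to $[0,1]$ classifies the training set perfectly. It gives every held-out edge and every negative the same score, zero. The training error therefore cannot prefer any useful model to this one.

### 3.2 No bounded edit removes it

One might hope to repair the count by a few more edits, such as a random swap.

**Proposition 2** (Bounded edits leak)**.** *Suppose each query $e$ is read on a random graph $H_e$ whose law depends only on $e$ and $G-e$, and which differs from $G-e$ in at most $t\ge1$ edges. Let $\varepsilon_0$ be the probability that some $H_e$, $e\in G^*$, is disconnected or bipartite. Let $f_K$ be*

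$$\frac12+\frac{m-1/(2r_K)}{2t+2}$$

*clipped to $[0,1]$, a model whose only fitted parameter is $m$. Then*

$$\liminf_{K\to\infty}\ \mathbb E\operatorname{leak}(f_K)\ \ge\ \frac{1-Ct/\sqrt M}{2t+2}-2\varepsilon_0 .$$

The proof is in Appendix A.

## 4 THE CONVERSE: A LEAK NEEDS HIGH RESOLUTION

### 4.1 Leaving one edge out is an average of hold-outs

Let $X_e=[e\in G]$. For functions $f_e$ of the edge set $G-e$, put

$$Z(f)=\sum_{e\in G^*}(X_e-p)\,f_e(G-e).$$

Fixing the state gives $\mathbb EZ(f)=0$, but it does not give concentration. Let $T_tf_e(H)$ be the mean of $f_e$ after each edge of $H$ is kept independently with probability $t$. Say that $f$ has *sensitivity* $s\ge1$ if, for all $e$ and $H\subseteq G^*-e$,

$$\sum_{e'\in H}|f_e(H)-f_e(H-e')|\le s .$$

**Lemma 3** (Decoupling)**.** *Let $q\ge2$. There is an absolute constant $C$ such that:*

*(i) if $|g_e|\le2$ for all $e$ and $0\le t<1$, then $\|Z(T_tg)\|_q\le C\sqrt{qM/(1-t)}$;*

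*(ii) if $f$ has values in $[0,1]$ and sensitivity $s$, then $\|Z(f)\|_q\le C\sqrt{qsM}$.*

Part (i) is a hold-out bound. Part (ii) follows because $f$ is exactly an average of functions $T_tg$ with $1-t$ of order $1/s$ (Appendix B). A single edge may change any number of scores by as much as 1, so hubs cause no difficulty.

### 4.2 Walk encodings have bounded sensitivity

A *walk encoding* of depth $K$ is a nonnegative combination of entries $(P^k)_{xy}$, $0\le k\le K$, and $(P^k)_{xy}/d_y$, $1\le k\le K$, on the query graph. The *tokens* of a query are $u$, $v$, $e$, and the other vertices and edges of the subgraph induced by $u$, $v$, and their neighbors. Each token carries $Q$ walk encodings at its own vertices and the query's endpoints.

For $x,x'\ge0$, let $\operatorname{rel}(x,x')=|x-x'|/\max(x,x')$, with $0/0=0$. Two tokens of the same class, vertex or edge, are at distance equal to the largest $\operatorname{rel}$ between corresponding encodings. Tokens of different classes are at distance 1.

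A model with values in $[0,1]$ has *gain* $\Gamma\ge1$ if its output changes by at most $\Gamma$ times the sum of two quantities: the total distance moved by the tokens $u,v,e$, and the Wasserstein-1 distance between the empirical distributions of all tokens. Such a model cannot resolve relative differences much below $1/\Gamma$.

**Theorem 4** (No leak at low gain)**.** *Fix a state, $G^*$, an integer $\Delta\ge1$, and a class of at most $2^b$ models. With probability at least $1-\delta$ the following holds. If $\Delta=1$, or if $G$ has minimum degree above $\Delta$, then every model $f$ of the class, of gain $\Gamma$, satisfies*

$$|\operatorname{leak}(f)|\le C\sqrt{\frac{\Gamma\,QK\,(1+1/\Delta)^{K+1}\,\big(b+\log(2/\delta)\big)}{M}} .$$

The proof is in Appendix B. The model may be selected from the class after seeing the data. The theorem does not cover discontinuous steps in a pipeline, such as keeping only the top-ranked tokens or sorting encodings lexicographically.

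The dependence on the gain is nearly exact. The leak of Theorem 1 is achieved by a clipped affine function of $r_K$, indexed by $m$ alone and of gain $O(m)$. So where Theorem 1 applies and the minimum degree exceeds $K$, classes of polynomial size begin to leak at a gain between $M/(K\log M)$ and $M$, up to constants.

### 4.3 Standardization supplies the gain

A concave nondecreasing map that vanishes at zero does not increase $\operatorname{rel}$. The map $r_k\mapsto\min(y_k,\mu_k+B\omega_k)$ is of this kind, and it is bounded by $\mu_k+B\omega_k$. Hence $z_k$, clipped to $[-B,B]$, changes by at most

$$(\mu_k/\omega_k+B)\cdot\operatorname{rel}(r_k,r_k'). \tag{1}$$

**Corollary 5** (Only a nearly constant coordinate can leak)**.** *Fix $K$ and $\varepsilon>0$, and let $\Gamma=1+\max\mu_k/\omega_k$ over the $2\le k\le K$ with $\omega_k>0$. On every $G^*$, in either state, with probability at least $1-1/M$,*

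$$\operatorname{shift}_K\le\varepsilon+C_{K,\varepsilon}\sqrt{\Gamma\log M/M}.$$

The proof is in Appendix B.

**Two repairs.** The first is to clip at $\pm B$ and never divide by less than $\mu_k/\Gamma_0$. By (1), this caps the gain of the preprocessing at $\Gamma_0+B$ at every depth, and Theorem 4 applies.

The second is to hide each other edge independently with probability $\varepsilon$, in training and at test time. Lemma 3(i) and the last step of the proof of Theorem 4 then bound the leak, averaged over the hiding, by $C\sqrt{(b+\log(2/\delta))/(\varepsilon M)}$. This holds with probability $1-\delta$ for any $2^b$ models, whatever their depth and gain.

## 5 THE THRESHOLD: DEPTH $2+3/\alpha$ ON RANDOM GRAPHS

**Theorem 6** (The depth threshold)**.** *Fix $\alpha\in(0,1)$ and $K\ge2$. Let $G^*$ be an Erdős–Rényi graph such that $G\sim G(n,d/n)$ with $d=n^\alpha$. As $n\to\infty$, in probability:*

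*(i) if $K<2+3/\alpha$, then $\operatorname{shift}_K\to0$ in both states;*

*(ii) if $K>2+3/\alpha$, then $\operatorname{shift}_K\to1$ in state $-$;*

*(iii) if some even $k\le K$ exceeds $2+3/\alpha$, then $\operatorname{shift}_K\to1$ in state $+$.*

In this model a held-out edge is a uniformly random non-edge, so whatever separates it from the training edges is leakage. At degree $n^{1/3}$, depth 10 is safe and depth 12 reveals the label.

The exponent comes from comparing two quantities. Within each class, $r_k$ fluctuates by $d^{-1-k/2}n^{-1/2}$. Between the classes it differs by about $1/m^2\asymp(nd)^{-2}$. The two are equal at $k=2+3/\alpha$.

State $+$ is harder, because walks that cross the query edge contribute far more than this fluctuation at odd depths. The proof (Appendix C) controls them through a form of the rank-two edit in which the stationary term cancels exactly.

For a non-edge $\{u,v\}$ of $G$, let $h(\xi)$ be the $2\times2$ block at $u,v$ of

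$$\sum_{k\ge0}\xi^k\Big(P^kD^{-1}-\frac{J}{2m}\Big),$$

where $P$ is the walk on $G$ and $J$ is the all-ones matrix. Let $h^+$ be the same block for $G+e$, with its own edge count $m+1$. Put $\mathbf s=(1,1)^\top/\sqrt2$, $\mathbf a=(1,-1)^\top/\sqrt2$, and $\vartheta=m/(m+1)$.

**Proposition 7** (Centered rank-two correction)**.** *If $G$ has no isolated vertex, then as formal power series*

$$h^+=R\,(I+h\tilde{\mathcal E})^{-1}h\,R,\qquad R=\vartheta\,\mathbf s\mathbf s^\top+\mathbf a\mathbf a^\top,\qquad \tilde{\mathcal E}=\vartheta(1-\xi)\,\mathbf s\mathbf s^\top+(1+\xi)\,\mathbf a\mathbf a^\top .$$

## 6 RELATED WORK

**The query edge.** Dong et al. (2022) identified the shift between training and test links, and Zhu et al. (2024) studied the harm of leaving target links in the graph. Tien & Stevens (2026) introduced the edge return and the edit used here. Their invariance proposition is correct, and Theorem 1 shows that it does not imply generalization. The second repair uses the edge dropout of Rong et al. (2020), and is close to the folds of Wang et al. (2022).

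**Leave-one-out leakage.** The mechanism has relatives outside graphs. Prokhorenkova et al. (2018) showed that a leave-one-out target mean reveals the omitted label, and Austin et al. (2025) found the same effect in cross-validation. Here the revealing statistic is a structural encoding, and the question is the depth at which it starts to reveal.

**Generalization on one graph.** Chung et al. (2024) analyze a linear network under a graphon model. Vasileiou et al. (2025) give transductive bounds in which the split selects labels while the inputs stay fixed. In Theorem 4 the graph is arbitrary and the split changes the inputs.

**Leave-one-out sums.** Feldman & Vondrák (2019) and Bousquet et al. (2020) bound sums like $Z(f)$ when every single influence is small, which fails for walks on sparse graphs. Meir & Wigderson (2019) and Smal & Talebanfard (2018) prove related entropy inequalities for decision trees and certificates. Lemma 3 combines two standard tools, decoupling by a random subset and the thinning semigroup (see Last et al., 2016).

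## 7 CONCLUSION

Fixing the state of the query edge makes each training example unbiased, but the training set can still leak through a quantity that all its examples share. For standardized edge returns on random graphs, this begins at depth $2+3/\alpha$.

The results have limits. They do not show that the depth-three model of Tien & Stevens (2026) leaks, or that every model trained on deep returns ranks at chance. Theorem 6(i) concerns Lipschitz readouts of the edge returns, and for the other encodings we have only Theorem 4. The theorem also leaves open the depth equal to the threshold and, in state $+$, one odd depth just above it.

## A THE LEAK

**Proof of Theorem 1.** On a query graph with $m'$ edges, let $S=D^{-1/2}AD^{-1/2}$. Its top unit eigenvector is $\phi_x=\sqrt{d_x/2m'}$. Since $r_K=(S^K)_{uv}/\sqrt{d_ud_v}$,

$$|r_K-1/(2m')|\le\lambda^K . \tag{2}$$

For training edges and non-edges, $m'$ equals $m$ and $m+1$ in state $+$, and $m-1$ and $m$ in state $-$. Call the resulting values of $1/(2m')$ respectively $c_1>c_0$. Then $c_1-c_0\ge1/(4m^2)$, so $r_K$ is within $\eta(c_1-c_0)/16$ of its class's value.

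As $m\ge3$, all these numbers are within a factor 2 of each other. The derivative of $\log(1+nr)$ therefore varies by at most a factor 2 over their range. Put $a_i=\log(1+nc_i)$ and $g=a_1-a_0$. Then $y_K$ is within $\eta g/8$ of its class's $a_i$.

Consequently $\mu_K$ is within $\eta g/8$ of $(a_0+a_1)/2$, and $\omega_K$ is within $\eta g/8$ of $g/2$. This gives

$$|z_K\mp1|\le\frac{\eta g/4+\eta g/8}{3g/8}=\eta .$$

For the last claim, the second and the smallest eigenvalues satisfy

$$1-\lambda_2=\min_\psi\frac{\sum_{\{x,y\}}(\psi_x-\psi_y)^2}{\min_c\sum_xd_x(\psi_x-c)^2},\qquad 1+\lambda_n=\min_\psi\frac{\sum_{\{x,y\}}(\psi_x+\psi_y)^2}{\sum_xd_x\psi_x^2},$$

with the upper sums over edges. Adding an edge does not decrease either numerator, and it at most doubles each denominator. □

**Proof of Proposition 2.** Let $m_e=|G-e|$ and $N_e=|H_e|-m_e\in[-t,t]$. The pair $(m_e,N_e)$ is independent of $X_e$. By (2), outside an event of probability $\varepsilon_0$, $f_K$ converges on all edges of $G^*$ to

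$$f_\infty=\frac12+\frac{X_e-N_e}{2t+2}\in[0,1].$$

Unless $m\in\{0,M\}$, which is exponentially unlikely, $\operatorname{leak}(f_\infty)=(1-\operatorname{leak}(N))/(2t+2)$. By independence,

$$\mathbb E\operatorname{leak}(N)=\sum_{e\in G^*}\mathbb E\Big[N_e\Big(\frac p{m_e+1}-\frac{1-p}{M-m_e}\Big)\Big].$$

The inner difference equals $(pM-m_e-1+p)/((m_e+1)(M-m_e))$. Since $m_e\sim\operatorname{Bin}(M-1,p)$, its expected absolute value is $O(M^{-3/2})$. Hence $|\mathbb E\operatorname{leak}(N)|\le Ct/\sqrt M$. The exceptional event costs at most $2\varepsilon_0$. □

## B THE CONVERSE

**Proof of Lemma 3.** (i) Put $\varepsilon=1-t$. If $\varepsilon M<q$, the trivial bound $|Z|\le2M$ suffices.

Otherwise, draw a set $\mathcal S\subseteq G^*$, independent of $G$, that contains each edge independently with probability $\varepsilon$. Let

$$Z_{\mathcal S}=\sum_{e\in\mathcal S}(X_e-p)\,g_e(G\setminus\mathcal S).$$

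Averaging over $\mathcal S$ gives $\mathbb E[Z_{\mathcal S}\mid G]=\varepsilon Z(T_tg)$.

Given $\mathcal S$ and $G\setminus\mathcal S$, the terms of $Z_{\mathcal S}$ are independent, centered, and bounded by 2. By Hoeffding's inequality, their sum has conditional $L^q$ norm at most $C\sqrt{q|\mathcal S|}$. The binomial variable $|\mathcal S|$ has $L^{q/2}$ norm at most $C(\varepsilon M+q)\le2C\varepsilon M$. Jensen's inequality now gives $\varepsilon\|Z(T_tg)\|_q\le C\sqrt{q\varepsilon M}$.

(ii) Let $Lf_e(H)=\sum_{e'\in H}(f_e(H)-f_e(H-e'))$. Differentiating $T_tf$ in the keep probability of each edge gives Russo's formula,

$$t\,\frac{d}{dt}T_tf=T_tLf .$$

Put $g=f+Lf/s$, so that $|g|\le2$. Then $\frac d{dt}(t^sT_tf)=st^{s-1}T_tg$, and integrating gives the identity

$$f=\int_0^1st^{s-1}\,T_tg\,dt .$$

By Minkowski's inequality and (i),

$$\|Z(f)\|_q\le C\sqrt{qM}\int_0^1\frac{st^{s-1}}{\sqrt{1-t}}\,dt .$$

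The range $1-t\ge1/s$ contributes at most $\sqrt s$ to the integral, and the rest at most $2\sqrt s$. □

**Proof of Theorem 4.** Replace each degree in each encoding by $\max(d_x,\Delta)$. Under the hypothesis this changes no encoding of any query on $G$, so it suffices to treat the modified encodings.

*One encoding.* An encoding $\rho$ is a nonnegative combination of walk terms. Each term is a product of at most $K+1$ reciprocal degrees, and it is present when at most $K$ specified edges are present. At most $K$ deletions destroy a given term.

Any other deletion $e'$ multiplies each of the term's factors at a vertex $x\in e'$ by a number $\theta_x$. This is $d_x/(d_x-1)$ if $d_x>\Delta$, and 1 otherwise. Both $\theta_x$ and $d_x(\theta_x-1)$ are at most $1+1/\Delta$.

The relative increase of the term is thus at most $(1+1/\Delta)^K\sum(\theta_x-1)$, with the sum over the affected factors. A factor at $x$ is affected by at most $d_x$ deletions. Summing over deletions and then over terms,

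$$\sum_{e'\in H}|\rho(H)-\rho(H-e')|\le\kappa\,\rho(H),\qquad\kappa=2(K+1)(1+1/\Delta)^{K+1}.$$

Hence $\sum_{e'}\operatorname{rel}(\rho(H),\rho(H-e'))\le\kappa$. Over all deletions, a token moves a total distance of at most $Q\kappa$.

*The token set.* A deletion never adds a token. A given token is removed by at most three deletions: its own, if it is an edge, and that of the only edge attaching one of its vertices to $\{u,v\}$.

Couple each surviving token with itself. The Wasserstein distance is then at most the fraction of tokens removed plus the mean distance moved. Summed over deletions, this is at most $3+Q\kappa$. A model of gain $\Gamma$ therefore has sensitivity $s=\Gamma(3+4Q\kappa)$.

*From $Z$ to the leak.* Take $q=2+b+\log(2/\delta)$. By Lemma 3, Markov's inequality, and a union bound, with probability at least $1-\delta$ every model satisfies $|Z(f)|\le C\sqrt{qsM}$, and also $|Z(1)|\le C\sqrt{qM}$. Now $Z(1)=m-pM$, and for $0<m<M$,

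$$\operatorname{leak}(f)=\frac{M}{m(M-m)}\Big(Z(f)-\frac{Z(1)}M\sum_{e\in G^*}f_e\Big).$$

If $q/M$ exceeds a small constant, the theorem is trivial. Otherwise $m$ and $M-m$ are both of order $M$, and the bound follows. □

**Proof of Corollary 5.** We may assume that $M$ is large and $\Gamma\le M$. Choose $B$ with $2K/B^2\le\varepsilon$, and let $\chi(z)=\min(1,(B+1-\|z\|_\infty)_+)$.

By Chebyshev's inequality, at most an $\varepsilon$ fraction of the training edges have $\|z\|_\infty>B$. So $\operatorname{leak}(\varphi)\le\operatorname{leak}(\varphi\chi)+\varepsilon$. The functions $\varphi\chi$ are 2-Lipschitz with support in a fixed box. They therefore have a finite $\varepsilon$-net in the uniform norm, of size depending only on $K$ and $\varepsilon$.

A nonzero return is at least $n^{-K-1}$. Thus, whenever $\omega_k>0$, both $\mu_k$ and $\omega_k\ge\mu_k/M$ lie between $n^{-C}$ and $\log(1+n)$. Round them to a fixed grid of mesh $n^{-C'}$, fine enough that each $z_k$ changes by at most $\varepsilon$ and each $\mu_k/\omega_k$ by at most 1.

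The net, the grid, and the choice of which coordinates vanish define a class with $b=O(\log M)$, because $n\le2M$. By (1), the members that use the rounded statistics have gain $O(\Gamma+B)$. Apply Theorem 4 with $\Delta=1$ and $\delta=1/M$, and rescale $\varepsilon$. □

## C THE THRESHOLD

### C.1 The centered correction

**Proof of Proposition 7.** Let $w=1-\xi$. The block at $u,v$ of $(D-\xi A)^{-1}=\sum_k\xi^kP^kD^{-1}$ is

$$\gamma=h+\frac{\mathbf s\mathbf s^\top}{mw}.$$

Adding the edge adds to $D-\xi A$ the block

$$\mathcal E=\begin{pmatrix}1&-\xi\\-\xi&1\end{pmatrix}=w\,\mathbf s\mathbf s^\top+(1+\xi)\,\mathbf a\mathbf a^\top .$$

Apply the Sherman–Morrison formula to the first summand. Its denominator is $1+w\gamma_{ss}=(1+\vartheta wh_{ss})/\vartheta$. In the basis $\mathbf s,\mathbf a$, the updated block has entries

$$\gamma'_{ss}=\frac1{(m+1)w}+\frac{\vartheta^2h_{ss}}{1+\vartheta wh_{ss}},\qquad\gamma'_{sa}=\frac{\vartheta h_{sa}}{1+\vartheta wh_{ss}},\qquad\gamma'_{aa}=h_{aa}-\frac{\vartheta wh_{sa}^2}{1+\vartheta wh_{ss}} .$$

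Thus $\gamma'=\mathbf s\mathbf s^\top/((m+1)w)+R\tilde hR$, where $\tilde h=(I+\vartheta w\,h\,\mathbf s\mathbf s^\top)^{-1}h$.

Since $\mathbf s^\top\mathbf a=0$ and $R\mathbf a=\mathbf a$, the second update acts on $\tilde h$ alone, and turns it into $(I+h\tilde{\mathcal E})^{-1}h$. All the inverses exist because $h(0)$ is positive semidefinite. □

### C.2 Normalization and the edit

Constants now depend on $\alpha$, $p$, and $K$. Let $W=(A-\mathbb EA)/\sqrt d$ for the training graph. We use two published facts.

- For every $r$ there is $C$ such that $\|W\|\le C$ with probability at least $1-n^{-r}$ (Lei & Rinaldo, 2015, Theorem 5.2).
- The empirical spectral distribution of $W$ converges in probability to the semicircle law on $[-2,2]$ (Tran et al., 2013).

Call $G$ *good* if $\|W\|\le C$ and all degrees are $d(1\pm d^{-1/3})$. By Chernoff's bound and the first fact, this fails with probability $O(n^{-r})$, for $r$ as large as we wish. The variables below are polynomially bounded, so the failure event is negligible in every expectation. Changing one edge preserves both bounds up to constants, so the estimates for good graphs hold on all their query graphs.

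On a good graph, $S=D^{-1/2}AD^{-1/2}$ is a positive semidefinite matrix of rank one plus a matrix of norm $O(d^{-1/2})$. By Weyl's inequality, $S_0=S-\phi\phi^\top$ has norm $O(d^{-1/2})$. Define

$$\beta_k(x,y)=d^{1+k/2}\Big(\frac{(P^k)_{xy}}{d_y}-\frac1{2m}\Big),$$

reading a fraction with zero denominator as zero. As a matrix, $\beta_k=d^{1+k/2}D^{-1/2}S_0^kD^{-1/2}$, with $I-\phi\phi^\top$ in place of $S_0^0$. Hence, for $k\le K$,

$$\|\beta_k\|=O(1),\qquad\|\beta_k\|_F^2=O(n). \tag{4}$$

Write $\beta_k^\pm(e)$ for the $(u,v)$ entry computed on the query graph, with that graph's edge count. It is independent of whether $e$ is a training edge, held out, or absent from $G^*$. For a non-edge of $G$, $\beta_k^-(e)=\beta_k(u,v)$.

**Lemma 8.** *For good $G$, a non-edge $e=\{u,v\}$, and $k\le K$,*

$$\beta_k^+(e)=\beta_k(u,v)+\Phi_k(u,v)+O\Big(d^{-1/2}\sum_{j\le k}|\beta_j(u,v)|+\frac1m\Big).$$

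*Here $\Phi_k$ is an $n\times n$ matrix of rank $O(1)$ with entries $O(d^{-1/2})$. For even $k$,*

$$|\Phi_k(u,v)|\le Cd^{-1/2}\sum_{j<k,\ j\text{ odd}}\big(|\beta_j(u,u)|+|\beta_j(v,v)|\big).$$

*Proof.* Put $\xi=\sqrt d\,\zeta$ in Proposition 7. Then $\Theta=dh$ is the $2\times2$ block of $\sum_j\beta_j\zeta^j$. Work modulo $\zeta^{k+1}$, with the sum of the norms of the coefficients as a submultiplicative norm.

In this norm $\Theta=O(1)$ and $\mathcal E/d=O(d^{-1/2})$, while $R-I$ and $(\tilde{\mathcal E}-\mathcal E)/d$ are $O(1/m)$. So

$$dh^+=\Psi(\Theta)+O(1/m),\qquad\Psi(\Theta)=(I+\Theta\mathcal E/d)^{-1}\Theta .$$

By the Neumann series, $\Psi(\Theta)-\Theta$ is $O(d^{-1/2})$-Lipschitz on bounded sets. Replacing $\Theta$ by its diagonal in this difference produces the stated error.

For diagonal $\Theta$, put $\Lambda_x=\Theta_{xx}/(1+\Theta_{xx}/d)$. Direct inversion gives

$$\Psi(\Theta)_{uv}=\frac{\zeta}{\sqrt d}\cdot\frac{\Lambda_u\Lambda_v}{1-\zeta^2\Lambda_u\Lambda_v/d}.$$

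Let $\Phi_k(u,v)$ be the coefficient of $\zeta^k$, for all $u$ and $v$. It is a sum of $O(1)$ products of a function of $u$ and a function of $v$, and it is $O(d^{-1/2})$.

It is also $O(d^{-1/2})$-Lipschitz in the coefficients of $\Theta_{uu}$ and $\Theta_{vv}$ of order below $k$. For even $k$, it vanishes when the odd ones among them vanish. This gives the last bound. □

### C.3 Above the threshold

We claim that, for $k\le K$,

$$\mathbb E\,\beta_k^-(e)^2=O(1/n)\ \text{ for all }k,\qquad\mathbb E\,\beta_k^+(e)^2=O(1/n)\ \text{ for even }k. \tag{5}$$

We may condition on $e\notin G$, an event of probability at least $1/2$. The first bound then follows from (4) and the symmetry among pairs.

For the second, use induction on even $k$. Lemma 8 gives

$$\mathbb E\,\beta_k^+(e)^2\le\frac Cn+\frac Cd\sum_{j<k,\ j\text{ odd}}\mathbb E\big[\beta_j(u,u)^2;\ G\text{ good}\big].$$

The sum is empty for $k=0$. Conditioning on the first step of the walk,

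$$\beta_j(u,u)=\frac{\sqrt d}{d_u}\sum_xA_{ux}\,\beta^+_{j-1}(\{u,x\}).$$

By Cauchy–Schwarz, on a good graph $\beta_j(u,u)^2\le2\sum_xA_{ux}\beta^+_{j-1}(\{u,x\})^2$. The two factors in each term are independent, and $j-1$ is even. By induction the expectation is $O(d/n)$, which proves (5).

Now take $k>2+3/\alpha$, even in state $+$. Consider the training edges, the held-out edges, and the non-edges. The size of each set is concentrated, and membership of $e$ is independent of $\beta_k^\pm(e)$. So (5) and Markov's inequality show that $\beta_k^\pm$ has mean square $O_P(1/n)$ on each set.

Thus $y_k$ is within $O_P(n\cdot d^{-1-k/2}n^{-1/2})$, in root mean square, of the value $a_i$ of its class, in the notation of Appendix A. Since $n/m\to0$, we have $a_1-a_0\asymp n/m^2$. The ratio of the two is

$$O_P\big(n^{3/2}d^{1-k/2}\big)\to0 .$$

Hence $z_k\to1$ on training edges and $z_k\to-1$ on held-out edges, in mean square. Taking $\varphi$ to be $(z_k+1)/2$ clipped to $[0,1]$ proves Theorem 6(ii) and (iii). □

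### C.4 Below the threshold

Fix $2\le k\le K$. We first show that, with probability tending to one, $\beta_k^\pm$ has variance at least $c/n$ over the non-edges. The method is to correlate it with a test matrix.

*Comparison with $W^k$.* On a good graph, $\sqrt d\,S_0-W$ is a matrix of norm $o(1)$ plus a matrix of rank at most two. Both $\sqrt d\,S_0$ and $W$ have bounded norm, so the difference has Frobenius norm $o(\sqrt n)$. Telescoping the powers gives

$$\|\beta_k-W^k\|_F=o(\sqrt n). \tag{6}$$

*The test matrix.* Choose $\ell\in\{2,3\}$ with the parity of $k$. For $u\ne v$, let $Y_{uv}$ be the sum, over self-avoiding paths of length $\ell$ from $u$ to $v$ in the complete graph, of the product of the entries of $W$. Let $Y_{uu}=0$.

The terms of $Y_{uv}$ are orthogonal and do not involve $A_{uv}$. So $\mathbb EY_{uv}^2\le1/n$, and the entrywise product $Y\circ A$ satisfies $\|Y\circ A\|_F=O_P(\sqrt d)$.

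Let $N$ be the diagonal matrix with entries $\sum_xW_{ux}^2$, which are $1+o(1)$ uniformly. Removing the degenerate paths gives

$$Y=W^2-N\quad(\ell=2),\qquad Y=W^3-NW-WN+W^{\circ3}-\operatorname{diag}(W^3)\quad(\ell=3).$$

The entrywise cube $W^{\circ3}$ has absolute row sums $O(d^{-1/2})$. Also $\mathbb E(W^3)_{uu}^2=O(1/n)$. With $U_2(x)=x^2-1$ and $U_3(x)=x^3-2x$, it follows that

$$\|Y\|=O(1),\qquad\|Y-U_\ell(W)\|_F=o_P(\sqrt n).$$

Let $Y'=Y-Y\circ A$, which is supported on the non-edges. By (6), the semicircle law, and the bound on $\|W\|$,

$$\frac1n\langle\beta_k,Y'\rangle\ \to\ \int x^kU_\ell(x)\,\frac{\sqrt{4-x^2}}{2\pi}\,dx\ \ge\ 1 . \tag{7}$$

For the inequality, the $U_j$ are the orthonormal polynomials of this law and satisfy $xU_j=U_{j+1}+U_{j-1}$. So the integral counts the nonnegative $\pm1$ paths of length $k$ from $0$ to $\ell$.

*The variance.* Let $\bar\beta$ be the mean of $\beta_k^\pm$ over the non-edges. By (4) and Lemma 8, $\bar\beta=O(d^{-1/2})$. On the non-edges,

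$$\beta_k^\pm-\bar\beta=\beta_k+F+\text{error}.$$

Here $F=\Phi_k-\bar\beta J$ in state $+$, and $F=-\bar\beta J$ in state $-$. The error has Frobenius norm $o(\sqrt n)$ by (4), so its inner product with $Y'$ is $o(n)$.

The matrix $F$ has bounded rank and entries $O(d^{-1/2})$, so its trace norm is $O(n/\sqrt d)$. Therefore

$$|\langle F,Y\rangle|=O(n/\sqrt d)=o(n),\qquad|\langle F,Y\circ A\rangle|\le O(d^{-1/2})\sqrt{2m}\,\|Y\circ A\|_F=O_P(\sqrt{nd})=o_P(n).$$

With (7), this gives $\langle\beta_k^\pm-\bar\beta,\,Y'\rangle\ge n/2$ with probability tending to one. Since $\|Y'\|_F^2=O(n)$, Cauchy–Schwarz shows that $(\beta_k^\pm-\bar\beta)^2$ sums to at least $cn$ over the non-edges. This is the variance bound.

*The gain.* All non-edges are read on graphs with the same number of edges, and they carry half of the training distribution. So $r_k$ has standard deviation at least $c\,d^{-1-k/2}n^{-1/2}$.

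By (4), every query has $r_k\le\bar r=C(1/m+d^{-1-k/2})$. The function $y(r)=\log(1+nr)$ is concave and increasing. Hence $\mu_k\le y(\bar r)$, and $\omega_k$ is at least $y'(\bar r)$ times the standard deviation of $r_k$. Since $y(\bar r)/y'(\bar r)\le C\bar r\log n$,

$$\frac{\mu_k}{\omega_k}\le C\log n\,\big(d^{k/2}n^{-1/2}+n^{1/2}\big).$$

If $k\le K<2+3/\alpha$, the right side is at most $n^{1+\alpha-\eta}$ for some fixed $\eta>0$ and all large $n$. Meanwhile $M\asymp n^{1+\alpha}$. Corollary 5, applied conditionally on $G^*$, gives $\operatorname{shift}_K\le\varepsilon+o_P(1)$ for every $\varepsilon>0$. This proves Theorem 6(i). □
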